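# Minimax Regret for Gaussian Process Bandit Optimization with Adversarially Displaced Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box optimization of a function with bounded Reproducing Kernel Hilbert Space (RKHS) norm when an adversary may secretly move every sampled point, subject to a budget $C$ on the total distance moved. For the Matérn kernel, we determine the minimax simple and cumulative regret up to logarithmic factors, for every smoothness $\nu$ and dimension $d$, with and without noise. In the noiseless setting with $\nu>1$, the regret has the form of Cai and Scarlett's lower bound for corrupted values, but with a strictly smaller dimension. If the maximum is unconstrained and the kernel is smooth enough, a deterministic algorithm attains regret $O(C)$, which their bound rules out for corrupted values. In the noisy setting, the regret can polynomially exceed the sum of the separate costs of noise and displacement. The optimal rate is then attained by an algorithm that monitors the variance of its observations.

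## 1 Introduction

Gaussian process (GP) bandit methods are widely used to optimize functions that are expensive to evaluate. In the standard RKHS setting, the optimal regret is known up to logarithmic factors (Scarlett et al., 2017; Ma & Scarlett, 2026). Robust variants are less well understood.

Cai and Scarlett (2021) proved lower bounds against two adversaries. The first alters the *values* of the samples under a total budget (Bogunovic et al., 2020). The second alters the *location* of the final point, and leaves the samples alone (Bogunovic et al., 2018). However, an actuator that cannot be trusted at deployment usually cannot be trusted during the experiments either. This leads to a third adversary, which alters the locations of the samples.

This adversary can only produce values that the function really takes, and what it pays depends on how steep the function is. Its power is therefore a geometric question: how many near-optimal points of a smooth function can be close to much worse ones? Our contributions are as follows:

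- In the noiseless setting, we give matching upper and lower bounds, and locate the smoothness threshold above which the regret is $O(C)$ for unconstrained maxima.
- In the noisy setting, we give matching bounds that contain new joint terms. They come from two attacks, one hiding rare long displacements in the noise, and one hiding them among decoy displacements.
- Our upper bounds follow from an estimate of how often a Sobolev function can be both steep and nearly maximal (Lemma 5).

Related work and the origins of our tools are discussed in Appendix A.

## 2 Problem Setup

Table 1 summarizes the existing and new bounds, using notation from Section 3.

| | General $\nu>1$ | Example: $\nu=5/2$, $d=2$ |
|---|---|---|
| Corrupted values, existing lower bound | $\mathsf R(d)$ | $C^{5/9}T^{4/9}$ |
| Displaced samples, existing upper bound | $T^{\frac{\nu+d}{2\nu+d}}+CT^{\frac{3d}{4\nu+2d}}$ | $T^{9/14}+CT^{3/7}$ |
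| **Displaced samples, noiseless (tight)** | $\mathsf R(d_0)$ | $C^{5/7}T^{2/7}$ if $b=1$; $C^{5/6}T^{1/6}$ if $b=2$ |
| **Displaced samples, noisy (tight)** | $T^{\frac{\nu+d}{2\nu+d}}+\mathsf R(d_1)+\mathsf I(d,s)+\mathsf I(d-1,b)$ | $T^{9/14}+C^{15/22}T^{7/22}+C^{5/14}T^{101/196}$ |

*Table 1. Cumulative regret for the Matérn kernel, omitting logarithmic factors.*

### 2.1 Standard Setting

Let $D=[0,1]^d$, and let $k$ be the Matérn kernel with smoothness $\nu$, length-scale $l$, and $k(x,x)=1$. We consider two function classes, indexed by $b\in\{1,2\}$:

- **General maximum ($b=1$):** the usual class $\mathcal F_k(B)$ of functions on $D$ with $\|f\|_k\le B$.
- **Unconstrained maximum ($b=2$):** those functions having an extension to $\mathbb R^d$, of norm at most $B$, whose supremum is attained in $D$.

In the first class $f$ can fall linearly away from a maximizer on the boundary, while in the second it cannot.

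Let $x^*$ maximize $f$ over $D$, and write $\Delta(x)=f(x^*)-f(x)$. An algorithm selects $x_1,\dots,x_T\in D$ and returns $x^{(T)}$. Its simple regret is $\Delta(x^{(T)})$, and its cumulative regret is $R_T=\sum_t\Delta(x_t)$.

### 2.2 Robust Setting – Displaced Samples

Round $t$ proceeds as follows:

- The algorithm selects $x_t\in D$, possibly at random.
- Knowing $f$, the past, and $x_t$, the adversary selects $\tilde x_t\in D$, possibly at random.
- Independent noise $z_t\sim N(0,\sigma^2)$ is drawn, and the algorithm observes only $y_t=f(\tilde x_t)+z_t$.

The adversary must always satisfy
$$\sum_{t=1}^T\|\tilde x_t-x_t\|_2\le C.$$
The algorithm knows $k$, $B$, $\sigma$, $T$, and $C\ge1$.

Let $T^*(\epsilon,C)$ be the smallest horizon at which some algorithm has simple regret at most $\epsilon$ with probability at least $2/3$, for every function in the class and every adversary. Let $R^*(T,C)$ be the minimax value of $\mathbb E[R_T]$.

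We assume $\nu>1$, deferring the easier case $\nu\le1$ to Appendix C. Then $f$ is Lipschitz, so measuring regret at $\tilde x_t$ instead of $x_t$ changes $R_T$ by only $O(C)$.

**Existing bounds.** We know of no bounds specific to this setting. By the Lipschitz property, displacement is a corruption of values with budget $O(C)$, so the algorithm of Bogunovic et al. (2022) gives the second row of Table 1. This reduction has an inherent limit: by Theorem 3 of Cai and Scarlett (2021), deterministic algorithms facing corrupted values incur the regret in the first row, even without noise.

## 3 Main Results

Set $s=\nu+d/2$ and $\kappa_\beta=\frac{2\beta}{3\beta-1}$, and define two effective dimensions, both strictly less than $d$:
$$d_0=\max\Big\{d+1-\nu,\ d-1-\nu\big(1-\tfrac1b\big)\Big\},\qquad d_1=\max\Big\{d_0,\ \frac{sd}{2s-1},\ \frac{b(d-1)}{2b-1}\Big\}.$$
We also write
$$\mathsf R(n)=C^{\frac{\nu}{\nu+n}}T^{\frac{n}{\nu+n}},\qquad \mathsf I(n,\beta)=T\Big(\frac{C^{\kappa_\beta}}{T}\Big)^{\frac{\nu}{(2-\kappa_\beta)\nu+n}},$$
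with the convention that $\mathsf R(n)=C$ for $n<0$.

Implied constants may depend on $(d,l,\nu,B,\sigma)$. Starred notation such as $\Theta^*$ hides dimension-independent powers of $\log(C/\epsilon)$ or $\log T$. All upper bounds below are attained by deterministic algorithms, and all lower bounds hold for randomized ones.

### 3.1 Noiseless Setting

**Theorem 1** (Minimax Regret – Noiseless Setting). *Let $\sigma=0$, $\nu>1$, and $b\in\{1,2\}$. For sufficiently small $\epsilon$, and for $T\ge C$, respectively,*
$$T^*(\epsilon,C)=\Theta^*\big(C\epsilon^{-1-d_0/\nu}\big),\qquad R^*(T,C)=\Theta^*\big(\mathsf R(d_0)\big).$$

For $\mathcal F_k(B)$ with $\nu\ge2$, this is the Cai–Scarlett rate in exactly one dimension fewer. For unconstrained maxima, the dependence on the horizon can disappear.

**Corollary 1** (Horizon-Free Regret). *Let $\sigma=0$, $b=2$, and $T\ge C$. Then $R^*(T,C)=\Theta(C)$ for the Matérn kernel with $\nu>\max\{d+1,2d-2\}$, and also for the squared exponential (SE) kernel.*

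The threshold is sharp, since $d_0>0$ below it. In contrast, when $C\le T^{1-\Omega(1)}$, corrupted values force deterministic algorithms to incur $\omega(C)$ regret for all of these kernels. The hard functions that Cai and Scarlett use to show this have unconstrained maxima.

### 3.2 Noisy Setting

**Theorem 2** (Simple Regret – Noisy Setting). *Fix $\sigma>0$, $\nu>1$, and $b\in\{1,2\}$. For sufficiently small $\epsilon$, we have $T^*(\epsilon,C)=\Theta^*(H(\epsilon))$, where*
$$H(\epsilon)=\epsilon^{-2-\frac d\nu}+C\epsilon^{-1-\frac{d_1}\nu}+(C\epsilon)^{\kappa_s}\epsilon^{-2-\frac d\nu}+(C\epsilon)^{\kappa_b}\epsilon^{-2-\frac{d-1}\nu}.$$

**Theorem 3** (Cumulative Regret – Noisy Setting). *Under the same assumptions, for $T\ge C$,*
$$R^*(T,C)=\Theta^*\Big(T^{\frac{\nu+d}{2\nu+d}}+\mathsf R(d_1)+\mathsf I(d,s)+\mathsf I(d-1,b)\Big).$$

When $b=1$, the fourth term in each theorem is dominated by the second.

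The costs of noise and displacement do not simply add. Take $C=T^{\frac{\nu}{2\nu+d}+\gamma}$ for a small constant $\gamma>0$. The noiseless regret $\mathsf R(d_0)$ is then below the standard rate $T^{\frac{\nu+d}{2\nu+d}}$, whereas $\mathsf I(d,s)$ exceeds that rate by a power of $T$.

Our algorithm uses the known noise variance. Appendix C shows that if the noise law is unknown and may vary with the location, then the rate $\mathsf R(d)$ is unavoidable. An analysis that assumes only conditionally sub-Gaussian noise therefore cannot yield Theorem 3.

## 4 Mathematical Analysis and Proofs

### 4.1 Preliminaries

We write $\lesssim$ and $\asymp$ for relations up to constants. Rescaling the observations does not affect $C$, so we take $B=1/2$. We extend $f$ to $\mathbb R^d$ with norm at most $B$, using the extension from Section 2.1 when $b=2$. Then $|f|\le1/2$ and $\Delta\le1$. Moreover, $\Delta\ge0$ on $D$, and on all of $\mathbb R^d$ when $b=2$.

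Let $\mathcal P$ be the space of polynomials of degree less than $s$, and define $\mathrm{err}(\psi,S)=\min_{p\in\mathcal P}\sup_S|\psi-p|$. For a cube $R$, let $3R$ be the concentric cube with three times its side. We use four standard facts.

**(F1)** The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^s$, with an equivalent norm (see Bull, 2011). Hence the derivatives of $f$ of order less than $\nu$ are continuous and uniformly bounded. If a smooth $F$ has support of volume $v$ and $|\partial^\alpha F|\le A\lambda^{-|\alpha|}$ for $|\alpha|\le\lceil s\rceil$, where $\lambda\le1$, then interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives $\|F\|_k\lesssim A\sqrt v\,\lambda^{-s}$.

**(F2)** For $d/2<t\le s$ and a cube $R$ of side $r$, Sobolev embedding and the Bramble–Hilbert lemma (Dupont & Scott, 1980) give $\mathrm{err}(\psi,R)\lesssim r^{t-d/2}|\psi|_{H^t(R)}$, where $|\cdot|_{H^t(R)}$ is the Sobolev seminorm. Summing over the dyadic cubes of side $r$ yields
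$$\sum_R\mathrm{err}(\psi,3R)^2\lesssim r^{2t-d}\|\psi\|_{H^t}^2 .$$

**(F3)** By Markov's polynomial inequality, a polynomial $p$ of degree $J$ satisfies $\sup|p'|\le2J^2r^{-1}\sup|p|$ on an interval of length $r$. On boxes, we apply this in each coordinate.

**(F4)** If $|\varphi^{(b)}|\ge G$ on an interval, then $|\varphi|\le a$ on a subset of that interval of length $O((a/G)^{1/b})$ at most (Carbery et al., 1999).

### 4.2 Lower Bounds – Function Classes

Fix a smooth function $\phi$ that vanishes outside the open unit ball and satisfies $0\le\phi\le1=\phi(0)$. By (F1), we can choose $w\asymp\epsilon^{1/\nu}$ with $\|2\epsilon\phi(\cdot/w)\|_k\le B/2$. Let $M=w^{-d}$.

A *landscape* consists of a function $f_0$ and points $\zeta_1,\dots,\zeta_m\in D$, with $m\ge2$, such that:

- $\|f_0\|_k\le B/2$, and $f_0\le0$ on $D$ (on $\mathbb R^d$ if $b=2$);
- $f_0(\zeta_i)=0$ for all $i$, and the $\zeta_i$ are at least $2w$ apart.

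Define
$$f_i=f_0+2\epsilon\,\phi\big((\cdot-\zeta_i)/w\big),\qquad \mathcal R_i=\{x\in D:\|x-\zeta_i\|<w\}.$$
Each $f_i$ belongs to the class, and all of its $\epsilon$-optimal points lie in $\mathcal R_i$.

The landscape *drops by $\theta$ within $\rho$* if, for every $i$ and $x\in\mathcal R_i$, some $x'\in D$ with $\|x'-x\|\le\rho$ has $f_i(x')=f_0(x)-\theta$. It is *deep* if, for every $x\in\bigcup_j\mathcal R_j$, every $f_i$ takes all values in $[f_0(x)-\bar\theta,f_0(x)]$ on $D$. Here $\bar\theta>0$ is a small constant, with $\bar\theta\le\sigma$ in the noisy setting.

Let $\chi\ge0$ be smooth, compactly supported, and equal to one on $D$. Let $c>0$ be a small constant. We use three landscapes, whose norm conditions follow from (F1).

- **Plain.** Take $f_0=0$, with $m\asymp M$ balls inside $D$. This drops by $0$ within $w$.

- **Ridge.** For $b=1$, take $f_0=-c\chi(x)\sin(\pi x_1)$, with the $\zeta_i$ on the hyperplanes $x_1\in\{0,1\}$. For $b=2$, take $f_0=-c\chi(x)\cos^2(2\pi x_1)$, with the $\zeta_i$ on $x_1\in\{\frac14,\frac34\}$. In both cases $m\asymp Mw$. Moving a small distance $t$ further from the hyperplane lowers $f_0$ by $\gtrsim t^b$. Since $f_0\le f_i\le f_0+2\epsilon$, the intermediate value theorem shows that the ridge drops by any $\theta\in[0,\bar\theta]$ within $O((\theta+\epsilon)^{1/b})$.

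- **Trenches.** Let $\Pi:\mathbb R\to[0,1]$ be smooth and 1-periodic, with $\Pi=0$ on $[0,\frac12]$ and $\Pi(\frac34)=1$. Given $\theta\in[\epsilon,\bar\theta]$, set $\lambda=(\theta/c)^{1/s}$ and
$$f_0=-c\chi(x)\big[\lambda^s\Pi(x_1/\lambda)+\Pi(x_1)\big].$$
For small $\epsilon$ and $\bar\theta$ we have $8w\le\lambda\le\frac14$, because $s>\nu$. Hence the set $\{x\in D:x_1\le\frac12,\ f_0(x)=0\}$ contains $m\asymp M$ disjoint balls of radius $w$. Each of their points is within $\lambda$ of a point where $\Pi(x_1/\lambda)=1$. The landscape thus drops by $\theta$ within $O(\theta^{1/s})$.

The last two landscapes are deep, since $\min_Df_i\le-c$ and $|f_0|\lesssim w$ on the regions $\mathcal R_j$.

### 4.3 Lower Bounds – Attacks

**Lemma 1** (Hiding a Bump). *Fix a landscape and reference distributions $(\mu_x)_{x\in D}$. Suppose that for each $i$, there is a memoryless randomized displacement rule with the following properties under $f_i$:*

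- *For $x\notin\mathcal R_i$, the observation has law $\mu_x$, and the mean displacement is at most $c_0$.*
- *For $x\in\mathcal R_i$, the observation has a law $\mu'_x$ with $\mathrm{KL}(\mu'_x\|\mu_x)\le\gamma$, and the mean displacement is at most $c_0+c_1$.*

*Then $T^*\gtrsim\min\{C/c_0,\ mC/c_1,\ m/\gamma\}$.*

*Proof.* Suppose that $T$ is at most $10^{-6}$ times this minimum. Let $n=\lfloor50T/m\rfloor$, and let $N_i$ count the queries in $\mathcal R_i$. Let $\mathbb P_0$ be the law of the interaction when observations are drawn from $\mu_x$.

At most $m/50$ indices have $N_i>n$, and at most one has $x^{(T)}\in\mathcal R_i$. Hence, for some $i$, the event $\mathcal E=\{x^{(T)}\notin\mathcal R_i,\ N_i\le n\}$ has $\mathbb P_0[\mathcal E]\ge0.48$.

Consider the hybrid process that uses $\mu'_x$ for the first $n$ visits to $\mathcal R_i$, and $\mu_x$ otherwise. Its divergence from $\mathbb P_0$ is at most $n\gamma$. By Pinsker's inequality, it gives $\mathcal E$ probability at least $0.475$. Running rule $i$ without a budget gives $\mathcal E$ the same probability, since the two processes agree until visit $n+1$.

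The expected displacement before that visit is at most $c_0T+c_1n\le10^{-4}C$. So with probability at least $0.47$, the event $\mathcal E$ occurs and the budget is respected. The adversary that follows the rule until it would overspend therefore causes failure with probability above $1/3$. ∎

**Lemma 2** (Three Attacks). *Suppose that a landscape drops by $\theta$ within $\rho$.*

1. *If $\theta=0$, then $T^*\gtrsim mC/\rho$.*
2. *If $\sigma>0$ and $\theta\in[\epsilon,\bar\theta]$, then $T^*\gtrsim m\min\big\{\frac{C\theta}{\epsilon\rho},\frac1{(\epsilon\theta)^2}\big\}$.*
3. *If, in addition, the landscape is deep, then $T^*=\Omega^*\big(\frac C\epsilon\min\big\{\frac{m\theta}\rho,\frac1\theta\big\}\big)$.*

*Proof.* **Part 1.** Move each $x\in\mathcal R_i$ to a point where $f_i$ equals $f_0(x)$. Apply Lemma 1 with $\mu_x=N(f_0(x),\sigma^2)$, $c_0=\gamma=0$, and $c_1=\rho$.

**Part 2.** We first record a bound for Gaussian mixtures. Let $\pi_0,\pi_1$ be laws on $[-\sigma,\sigma]$ with $\pi_0(\{0\})\ge\frac12$, let $m_j(\cdot)$ denote the $j$-th moment, and let $\varphi$ be the $N(0,\sigma^2)$ density. Then
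$$\mathrm{KL}(\pi_1*\varphi\,\|\,\pi_0*\varphi)\le2\int\frac{(\pi_1*\varphi-\pi_0*\varphi)^2}{\varphi}=2\sum_{j\ge1}\frac{(m_j(\pi_1)-m_j(\pi_0))^2}{\sigma^{2j}\,j!}.\tag{1}$$
The inequality uses $\mathrm{KL}\le\chi^2$ and $\pi_0*\varphi\ge\varphi/2$. The equality uses $\int\varphi(y-a)\varphi(y-a')/\varphi(y)\,dy=e^{aa'/\sigma^2}$.

For $x\in\mathcal R_i$, let $g=f_i(x)-f_0(x)\in[0,2\epsilon]$. With probability $g/(g+\theta)$, move $x$ to a point of value $f_0(x)-\theta$, and otherwise leave it. The offset $f_i(\tilde x)-f_0(x)$ then has a law $\pi$ on $\{g,-\theta\}$, with mean zero and second moment $g\theta$. In particular, $|m_j(\pi)|\le g\theta\sigma^{j-2}$ for $j\ge2$.

Using (1) with $\pi_0=\delta_0$, Lemma 1 applies with the same $\mu_x$ as before, $\gamma\lesssim(\epsilon\theta)^2$, $c_0=0$, and $c_1=2\epsilon\rho/\theta$.

**Part 3.** The previous attack is eventually exposed by its excess variance. We conceal this by adding decoy displacements in all of the regions.

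Let $J=\lceil\log_2(C/\epsilon^2)\rceil+1$ and $\alpha=KJ^6\epsilon\theta$, where $K$ is a large constant. We may assume that $KJ^6\epsilon\le\frac12$. Otherwise the claimed bound is at most $C/\epsilon^2\lesssim J^{12}C$, while Part 1 on the plain already gives $T^*\gtrsim C$.

Let $U$ be uniform on $[-\bar\theta,0]$. In every region $\mathcal R_j$, let the reference offset have law
$$\pi_0=(1-\alpha)\delta_0+\alpha U,$$
and let it be zero outside the regions. For $j\ne i$, depth allows the adversary to produce $\pi_0$ exactly under $f_i$, at mean cost at most $\sqrt d\,\alpha$.

In $\mathcal R_i$, the adversary produces $\pi_1=(1-\alpha)\pi+\alpha U'$, where $U'$ is chosen as follows. Let $P_0,\dots,P_J$ be the orthonormal Legendre polynomials for $U$, which satisfy $|P_j|\le\sqrt{2j+1}$ on $[-\bar\theta,0]$. Writing $\Phi(P)=\int P\,d\pi-P(0)$, set
$$\frac{dU'}{dU}=1-\frac{1-\alpha}{\alpha}\sum_{j=0}^J\Phi(P_j)P_j .$$

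We check that $U'$ is a probability law. Applying (F3) on $I=[-\bar\theta,2\epsilon]$ gives
$$\sup_I|P_j|\le\sqrt{2j+1}+(4\epsilon J^2/\bar\theta)\sup_I|P_j|,$$
so $\sup_I|P_j|\lesssim\sqrt J$. Since $\pi$ has mean zero, Taylor's theorem and (F3) then yield
$$|\Phi(P_j)|\le\tfrac12g\theta\sup_I|P_j''|\lesssim\epsilon\theta J^{9/2}.$$
The sum defining $U'$ is thus $O(\epsilon\theta J^6)$, so the density is nonnegative for large $K$. It integrates to one because $\Phi(P_0)=0$.

By orthonormality, $\pi_0$ and $\pi_1$ have the same first $J$ moments. Hence (1) gives $\gamma\le8/J!\lesssim\epsilon^2/C\le\epsilon\theta/C$. The claim follows from Lemma 1 with $c_0=\sqrt d\,\alpha$ and $c_1=2\epsilon\rho/\theta$. ∎

**Lower bounds on $T^*$.** Part 1, applied to the plain and the ridge, gives
$$T^*\gtrsim CM/w+CMw\,\epsilon^{-1/b}\asymp C\epsilon^{-1-d_0/\nu}.\tag{2}$$
This is the bound in Theorem 1.

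Now let $\sigma>0$. Lemma 1 on the plain, with no displacement and $\gamma=2\epsilon^2/\sigma^2$, recovers the standard bound $T^*\gtrsim M/\epsilon^2$. This also covers the last two terms of $H$ when $C\epsilon\le1$.

For $\theta\in[\epsilon,\bar\theta]$, the trenches and the ridge have $\rho\lesssim\theta^{1/\beta}$, with $(m,\beta)$ equal to $(\Theta(M),s)$ and $(\Theta(Mw),b)$, respectively. For each of them:

- When $C\epsilon>1$, Part 2 with $\theta=\bar\theta(C\epsilon)^{-\beta/(3\beta-1)}$ gives $T^*\gtrsim m\epsilon^{-2}(C\epsilon)^{\kappa_\beta}$.
- Part 3 with $\theta=\bar\theta m^{-\beta/(2\beta-1)}$ gives $T^*=\Omega^*\big(\frac C\epsilon m^{\beta/(2\beta-1)}\big)$.

Both right-hand sides have order $\frac C\epsilon m\theta^{1-1/\beta}$. If the chosen $\theta$ is below $\epsilon$, this is at most $Cm\epsilon^{-1/\beta}$, and the bound follows from (2) instead. Altogether, $T^*=\Omega^*(H(\epsilon))$.

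### 4.4 Upper Bounds – Algorithm

We may assume that $b<\nu$. Indeed, for $\nu\le2$ we have $d+1-\nu\ge d-1$, so the claimed rates for the two classes coincide, and we can use $b=1$.

The algorithm runs in phases $j=0,1,\dots$, with accuracies $\epsilon_j=2^{-j}$. It keeps an active set $A_j$ and an estimate $v_j\in[-\frac12,\frac12]$, starting from $A_0=D$ and $v_0=0$. We will maintain
$$\{x\in D:\Delta(x)\le\epsilon_j/4\}\subseteq A_j\subseteq\{x\in D:\Delta(x)\le\epsilon_j\},\qquad|v_j-f(x^*)|\le\epsilon_j.\tag{3}$$

Fix a phase and write $\epsilon=\epsilon_j$. Let $m_0=\dim\mathcal P$ and $\eta=1/(144m_0)$. By (F2), we can fix a dyadic $w\le1$ with $w\asymp\epsilon^{1/\nu}$ such that $\mathrm{err}(f,3Q)\le\eta\epsilon/4$ for all dyadic cubes $Q$ of side $w$. We call the $M=w^{-d}$ such cubes in $D$ *cells*. The phase has three steps.

1. In each cell $Q$ meeting $A_j$, choose at most $m_0$ points $x^i\in A_j\cap Q$ with the following property: every $x\in A_j\cap Q$ has coefficients $c_i(x)\in[-2,2]$ such that $p(x)=\sum_ic_i(x)p(x^i)$ for all $p\in\mathcal P$. By Cramer's rule, it suffices to choose evaluation vectors whose determinant, within the span of all such vectors, is at least half the supremum in absolute value. Let $X$ be the set of chosen points.
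2. For each $x\in X$, obtain an estimate $\hat y(x)$ with $|\hat y(x)-f(x)|\le4\eta\epsilon$, as described below.
3. Set $\hat f(x)=\sum_ic_i(x)\hat y(x^i)$ on $A_j$. Let $v_{j+1}$ be $\sup_{A_j}\hat f$ clipped to $[-\frac12,\frac12]$, and let $A_{j+1}=\{x\in A_j:\hat f(x)\ge v_{j+1}-\epsilon/4\}$.

If Step 2 succeeds, then on $A_j$,
$$|\hat f-f|\le8m_0\eta\epsilon+(2m_0+1)\eta\epsilon/4\le\epsilon/16.$$
It follows that $|v_{j+1}-f(x^*)|\le\epsilon/16$, that all points with $\Delta\le\epsilon/8$ survive, and that all survivors have $\Delta\le3\epsilon/8$. This proves (3) for $j+1$.

**Measuring vulnerability.** The earlier active sets form a contour map of $f$. Define $\hat\Delta(x')=\min\{\epsilon_i:i\le j,\ x'\in A_i\}$. By (3),
$$\Delta\le\hat\Delta\le\max\{\epsilon,8\Delta\}\quad\text{on }D.\tag{4}$$
For $x\in X$ and $\theta\in[\epsilon,1]$, the algorithm therefore knows the slope
$$L_\theta(x)=\frac\epsilon w+\sup\Big\{\frac{\min\{\hat\Delta(x'),\theta\}}{\|x'-x\|}:x'\in D,\ \hat\Delta(x')>32\epsilon\Big\},$$
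where an empty supremum is zero.

**Lemma 3** (Cost of a Displacement). *There is a constant $K_1$ such that, for $x\in X$, $x'\in D$, and $h=f(x')-f(x)$ with $|h|>\eta\epsilon$,*
$$\min\{|h|,\theta\}\le K_1L_\theta(x)\|x'-x\|.$$

*Proof.* If $\hat\Delta(x')>32\epsilon$, then $|h|\le\hat\Delta(x')$, and the claim holds by definition. Otherwise $|h|\le32\epsilon$. It then suffices to show $\|x'-x\|\gtrsim r$, where $r=\epsilon/L_\theta(x)\le w$.

Let $E$ be the box of points in $D$ within sup-norm distance $r/(2\sqrt d)$ of $x$. We may assume that $x'\in E$. By the definition of $L_\theta$, we have $\Delta\le32\epsilon$ on $E$. Take $p\in\mathcal P$ within $\eta\epsilon/4$ of $\Delta$ on $E$. Then (F3) gives $\|\nabla p\|\lesssim\epsilon/r$ on $E$, whereas $|p(x')-p(x)|>\eta\epsilon/2$. Hence $\|x'-x\|\gtrsim r$. ∎

**Step 2 without noise.** Query $x$ exactly $\lfloor2K_1CL_\epsilon(x)/(\eta\epsilon)\rfloor+1$ times, and take the median. By Lemma 3, fewer than half of the observations can be wrong by more than $\eta\epsilon$.

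**Step 2 with noise.** Fix an error probability $\delta$, and set
$$\Lambda=\log(6T^2/\delta),\qquad u=C\epsilon,\qquad\theta_0=\max\{\epsilon,\epsilon^{d_1/\nu}\}.$$
For each $x\in X$, choose $\theta\in[\theta_0,1]$ to minimize $uL_\theta(x)+\theta^{-2}$. For a large constant $K_2$, let
$$n_x=\big\lceil K_2\Lambda\epsilon^{-2}\big(uL_\theta(x)+\theta^{-2}\big)\big\rceil.$$
Query $x$ repeatedly, and stop at the first $n\ge n_x$ for which the $n$ observations satisfy
$$\sum_t\big((y_t-v_j)^2-\sigma^2\big)\le10\epsilon\theta n.\tag{5}$$
Return their mean.

**Lemma 4** (Variance Test). *With probability at least $1-\delta$, every returned estimate has error at most $4\eta\epsilon$, and every phase has length $O\big(\sum_{x\in X}n_x+C/(\epsilon\theta_0)\big)$.*

*Proof.* Let $e_t=f(\tilde x_t)-v_j$, where $j$ is the current phase. This is determined before $z_t$ is drawn, and $|e_t|\le1$. Apply Gaussian martingale and chi-squared tail bounds, with a union bound over time intervals. With probability at least $1-\delta$, every interval of length $n\ge\Lambda$ satisfies
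$$\Big|\sum z_t\Big|+\Big|\sum(2e_tz_t+z_t^2-\sigma^2)\Big|\lesssim\sqrt{n\Lambda}.$$
We work on this event, by induction over phases. For $n\ge n_x$ and large $K_2$, the left side of (5) is within $\epsilon\theta n$ of $\sum e_t^2$, and the average noise is at most $\eta\epsilon$ in absolute value.

Let $h_t=f(\tilde x_t)-f(x)$, so that $|h_t-e_t|\le2\epsilon$ by (3). At the stopping time,
$$\sum h_t^2\le2\cdot11\epsilon\theta n+8\epsilon^2n\le30\epsilon\theta n.$$
Put $K=30/\eta$. Consider separately the cases $|h_t|\le\eta\epsilon$, $\eta\epsilon<|h_t|\le K\theta$, and $|h_t|>K\theta$. Using Lemma 3 in the middle case, we obtain
$$|h_t|\le\eta\epsilon+KK_1L_\theta(x)\|\tilde x_t-x\|+\frac{h_t^2}{K\theta}.$$
Each of the three terms has average at most $\eta\epsilon$, the second because $n\ge K_2CL_\theta(x)/\epsilon$. Adding the average noise proves the error bound.

If (5) fails at some $n\ge n_x$, then $\sum e_t^2>9\epsilon\theta n$, and so $\sum h_t^2>\epsilon\theta n/2$. Since $f$ is Lipschitz, $h_t^2\le|h_t|\lesssim\|\tilde x_t-x\|$. Thus $n\lesssim C_x/(\epsilon\theta_0)$, where $C_x$ is the budget spent at $x$ in this phase. Summing over $x$ and using $\sum_xC_x\le C$ proves the length bound. ∎

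### 4.5 Upper Bounds – Length of a Phase

It remains to show that few points have a large slope. For a dyadic cube $R\subseteq D$, let $R^+=3R\cap D$ if $b=1$, and $R^+=3R$ if $b=2$. Write $a_R=\sup_{R^+}\Delta$. We call $R$ *$a$-steep* if
$$a/2<a_R\le a\qquad\text{and}\qquad\inf_R\Delta\le3^{-d}a/4.$$

**Lemma 5** (Steep Cubes Are Rare). *Given a dyadic $r\le1$ and $a>0$, define $\lambda$ by $a=r^b\lambda^{s-b}$. If some cube of side $r$ is $a$-steep, then $\lambda\lesssim1$. The total volume of the $a$-steep cubes of side $r$ is $O(r/\lambda)$.*

The proof is in Appendix B. We use the lemma in the following form.

**Lemma 6** (Sum of Slopes). *Suppose that (3) holds up to the current phase. For $x\in X$, there are numbers $\lambda_x\ge0$ and $F_\theta(x)$, the latter nondecreasing in $\theta>0$, such that:*

- *(a) $L_\theta(x)\lesssim\epsilon/w+F_\theta(x)+\theta^{1-1/b}\lambda_x^{s/b-1}$ for $\theta\in[\epsilon,1]$.*
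- *(b) $\sum_{x\in X}F_\theta(x)\lesssim M(\epsilon/w+\theta^{1-1/s})\log^2(2/\epsilon)$.*
- *(c) The $\lambda_x$ are $O(1)$ and take $O(\log(2/\epsilon))$ distinct values. Each value $\lambda>0$ is taken by $O(Mw/\lambda)$ points.*

*Proof.* By (4), the supremum in $L_\theta(x)$ is at most eight times the supremum of $\min\{\Delta(x'),\theta\}/\rho$ over $x'\in D$ with $\Delta(x')>4\epsilon$, where $\rho=\|x'-x\|$. Let $F_\theta(x)$ be this supremum restricted to $\rho\ge w$.

Put $K=4\cdot3^d$. A cube $R$ containing a point of $X$ either has $a_R<K\epsilon$, or is $a$-steep for a dyadic $a\in[K\epsilon,1]$.

*Distant points.* If $\rho\ge w$, then $x'\in R^+$ for a dyadic cube $R\ni x$ of side $r\in[w,1]$ with $r\le2\rho$. Hence $F_\theta(x)\le2\max_R\min\{a_R,\theta\}/r$, where the maximum is over dyadic cubes $R\ni x$ of side at least $w$.

Cubes with $a_R<K\epsilon$ contribute $O(\epsilon/w)$. For each of the $O(\log^2(2/\epsilon))$ remaining pairs $(r,a)$, Lemma 5 bounds the number of points of $X$ involved by a constant times
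$$M\min\{1,(r^s/a)^{1/(s-b)}\}\le Mra^{-1/s}.$$
Their total contribution is $\lesssim M\min\{a,\theta\}a^{-1/s}\le M\theta^{1-1/s}$. This proves (b).

*Nearby points.* Let $\rho<w$, let $Q$ be the cell of $x$, and put $A=a_Q+\epsilon$. We claim that
$$\Delta(x')\lesssim A(\rho/w)^b.\tag{6}$$
Take $p\in\mathcal P$ within $\epsilon/4$ of $\Delta$ on $3Q$. Then $|p|\le A$ on $Q^+$, and $p(x')-p(x)\ge\Delta(x')/2$. For $b=1$, the claim follows directly from (F3).

For $b=2$, (F3) bounds the Hessian of $p$ by $O(A/w^2)$. Moreover, $p\ge-\epsilon$ on $3Q$, and $p(x)\le2\epsilon$. Taylor expansion over a step of length $w\sqrt{\epsilon/A}$ against the gradient therefore gives $\|\nabla p(x)\|\lesssim\sqrt{\epsilon A}/w$. Hence
$$\Delta(x')\lesssim\sqrt{\epsilon A}\,\rho/w+A\rho^2/w^2,$$
and (6) follows because $\epsilon\le\Delta(x')$.

By (6),
$$\frac{\min\{\Delta(x'),\theta\}}{\rho}\lesssim\min\{a_Q,\theta\}^{1-1/b}\,\frac{A^{1/b}}w.$$
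If $a_Q<K\epsilon$, this is $O(\epsilon/w)$, and we set $\lambda_x=0$. Otherwise $Q$ is $a$-steep for a dyadic $a$, and we define $\lambda_x$ by $a=w^b\lambda_x^{s-b}$. This gives (a), and Lemma 5 gives (c). ∎

For $\theta\in[\epsilon,1]$, Lemma 6 implies
$$\sum_{x\in X}L_\theta(x)\lesssim M\big(\epsilon/w+\theta^{1-1/s}+w\theta^{1-1/b}\big)\log^2(2/\epsilon).\tag{7}$$
To see this, note that the last term in (a) is at most $\theta^{1-1/s}$ when $\lambda_x\le\theta^{1/s}$. Each larger value $\lambda$ contributes $O(Mw\theta^{1-1/b}\lambda^{s/b-2})$ in total. This is monotone in $\lambda$, so it suffices to check the endpoints $\lambda=\theta^{1/s}$ and $\lambda\asymp1$, using $w\lesssim\theta^{1/s}$.

**Noiseless setting.** Taking $\theta=\epsilon$ in (7), and using $\epsilon^{1-1/s}\lesssim\epsilon/w$, the phase has length
$$O\big(C\epsilon^{-1-d_0/\nu}\log^2(2/\epsilon)\big).\tag{8}$$

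**Noisy setting.** We claim that
$$\sum_{x\in X}\min_{\theta\in[\theta_0,1]}\big(uL_\theta(x)+\theta^{-2}\big)=O^*\Big(M\big(1+u^{\kappa_s}+wu^{\kappa_b}\big)+u\,\epsilon^{-d_1/\nu}\Big).\tag{9}$$

First, (7) gives $\sum_xL_{\theta_0}(x)=O^*(\epsilon^{-d_1/\nu})$. If $\theta_0=\epsilon$, this follows from $d_0\le d_1$. If $\theta_0=\epsilon^{d_1/\nu}$, we also use $d\le d_1(2-1/s)$ and $d-1\le d_1(2-1/b)$.

If $u\le1$, then (9) follows by taking $\theta=1$ in (7). Otherwise, let $\theta_1=u^{-s/(3s-1)}$, so that
$$u\theta_1^{1-1/s}=\theta_1^{-2}=u^{\kappa_s}.$$
If $\theta_1<\theta_0$, then (9) follows by taking $\theta=\theta_0$ at every point.

In the remaining case, define $\tau_x\le\theta_1$ by
$$\tau_x^{-2}=\max\big\{u^{\kappa_s},\ (u\lambda_x^{s/b-1})^{\kappa_b}\big\}.$$
This ensures that $u\tau_x^{1-1/b}\lambda_x^{s/b-1}\le\tau_x^{-2}$. Taking $\theta=\max\{\theta_0,\tau_x\}$ and applying (a), we get
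$$uL_\theta(x)+\theta^{-2}\lesssim uL_{\theta_0}(x)+uF_{\theta_1}(x)+\tau_x^{-2}.$$
The first term was summed above. By (b), the second sums to $O^*(uM\epsilon/w+Mu^{\kappa_s})$.

The third term exceeds $u^{\kappa_s}$ only when $\lambda_x>\theta_1^{1/s}$. By (c), each such value $\lambda$ contributes $O\big(M\frac w\lambda(u\lambda^{s/b-1})^{\kappa_b}\big)$. Checking the two endpoints again, with $w\lesssim\theta_1^{1/s}$, bounds this by $O(Mu^{\kappa_s}+Mwu^{\kappa_b})$. This proves (9).

Combining (9) with Lemma 4 and $1/\theta_0\le\epsilon^{-d_1/\nu}$, the phase has length $O^*(\Lambda H(\epsilon))$.

**Upper bounds on $T^*$.** For a target accuracy $\epsilon$, run until $\epsilon_j\le\epsilon$, and return any point of $A_j$. The bounds on the phase lengths grow geometrically, and $\Lambda$ is logarithmic in $T$. Taking $\delta=1/3$ proves Theorem 2 and the first part of Theorem 1.

### 4.6 Cumulative Regret

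In the noiseless setting, let $H(\epsilon)$ denote $C\epsilon^{-1-d_0/\nu}$. In both settings, we claim that
$$R^*(T,C)=\Theta^*\Big(\max_{0<\epsilon\le1}\epsilon\min\{T,H(\epsilon)\}\Big).\tag{10}$$

For the upper bound, take $\delta=1/T$. By (3), each query in phase $j$ has regret at most $\epsilon_j$. Sum over the $O(\log T)$ phases with $\epsilon_j\ge1/T$. The later phases and the failure event each contribute at most one.

For the lower bound, fix a small $\epsilon\ge1/T$, and let $t=\min\{T,T^*(\epsilon,C)-1\}$. Given any algorithm, return one of its first $t$ queries uniformly at random. For some function and adversary, this point has regret above $\epsilon$ with probability exceeding $1/3$. Hence $\mathbb E[R_T]\ge t\epsilon/3$. The other values of $\epsilon$ affect the maximum in (10) by at most a constant factor.

A term $A\epsilon^{-q}$ of $H$ with $1\le A\le T$ contributes $T(A/T)^{1/q}$ to (10) if $q\ge1$, and $A$ if $q\le1$. Substituting the terms of $H$ completes the proofs of Theorems 1 and 3.

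*Proof of Corollary 1.* The condition on $\nu$ is equivalent to $d_0<0$. By (8),
$$R_T\lesssim C\sum_{j\ge0}(j+1)^22^{jd_0/\nu}=O(C).$$
The SE space embeds continuously in every $H^s$, so the same bound holds for the SE kernel.

For the lower bound, consider $Bk(\cdot,\mathbf 0)$ and $Bk(\cdot,\mathbf 1)$, which agree at the center of $D$. The adversary moves the first $\lfloor C/\sqrt d\rfloor$ queries to the center, so the first $\min\{T,\lfloor C/\sqrt d\rfloor+1\}$ queries have the same law under both functions. Every point has regret $\Omega(1)$ for at least one of the two. ∎

## 5 Conclusion

We have characterized the minimax regret of Matérn GP bandits under adversarially displaced samples, up to logarithmic factors. For $\nu>1$ and no noise, displacement is polynomially less harmful than corruption of values, and its cost can be independent of the horizon. Noise restores part of the adversary's power.

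We have not determined the exact logarithmic factors, nor the rates for the SE kernel beyond Corollary 1. Unknown budgets and computationally efficient implementations also remain open.

## Appendix A. Existing Results and Techniques

**Corrupted values.** For deterministic algorithms and $\Theta(1)\le C\le T^{1-\Omega(1)}$, Cai and Scarlett (2021, Theorem 3) prove regret $\Omega(\mathsf R(d))$ for the Matérn kernel and $\Omega(C(\log T)^{d/2})$ for the SE kernel. Their proof is noiseless, and they ask whether noise can strengthen it. Theorem 3 above answers the corresponding question for displacement.

Bogunovic et al. (2022) attain regret $O^*(\sqrt{T\gamma_T}+C\gamma_T^{3/2})$, where $\gamma_T$ is the maximum information gain. Lipschitz and linear bandits with corrupted values are treated by Kang et al. (2023) and Liu et al. (2024).

**Perturbed inputs.** Earlier work considers random input noise (Oliveira et al., 2019), manipulation of finitely many actions (Liu & Lai, 2020), and adversarial perturbations under satisficing criteria (Saday et al., 2025). In the max–min setting of Bogunovic et al. (2018) and Ma et al. (2026), the learner controls the sampled locations exactly.

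**Techniques.** Our proofs build on the following ideas:

- Hidden bumps come from Bull (2011) and Scarlett et al. (2017). Erasing a bump until the budget runs out is the attack of Cai and Scarlett (2021).
- Moment matching for Gaussian mixtures is classical (Lepski et al., 1999), and was used for one-sided contamination by Carpentier et al. (2021).
- Step 1 of the algorithm uses barycentric spanners (Awerbuch & Kleinberg, 2004). Elimination with local polynomials appears in Wang et al. (2018), and repeated queries as a defense appear in Bogunovic et al. (2022).
- Lemma 5 combines the adaptive partitions of Birman and Solomjak (1967) with a sublevel set estimate, in the spirit of Yomdin (1983).

## Appendix B. Proof of Lemma 5 (Steep Cubes)

**Step 1: A steep cube has a large derivative.** Let $R$ be $a$-steep, and set $\Gamma=\max_i\sup_{R^+}|\partial_i^bf|$. We show that $\Gamma\gtrsim a/r^b$. For $b=1$, this is the mean value theorem.

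For $b=2$, interpolate $\Delta$ multilinearly at the vertices of $3R$. Interpolating one coordinate at a time shows that the error is at most $E=\frac98dr^2\Gamma$. At any point of $R$, each vertex has weight at least $3^{-d}$. Since all vertex values are nonnegative, each is at most $3^d(\inf_R\Delta+E)$. Therefore
$$a/2<a_R\le a/4+(3^d+1)E,$$
as required.

We can thus fix $G\asymp a/r^b=\lambda^{s-b}$ such that $\Gamma\ge G$ for every steep cube. Since $b<\nu$, (F1) gives $\Gamma\lesssim1$, and so $\lambda\lesssim1$.

For the volume bound, we may assume that $r\le\lambda$. Fix a coordinate $i$, and let $\psi=\partial_i^bf$, which has bounded norm in $H^{s-b}$. It suffices to treat the steep cubes with $\sup_{R^+}|\psi|\ge G$. Write $q=2(s-b)$, and note that $q>d\ge1$.

**Step 2: Reduction to a sublevel set.** Call a dyadic cube $S$ *rough* if $\mathrm{err}(\psi,3S)>G/8$. By (F2), the rough cubes of side $t$ have total volume
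$$O\big((t/\lambda)^q\big).\tag{11}$$
For $t=r$, this is $O(r/\lambda)$.

For each remaining steep cube $R$, a polynomial $p$ within $G/8$ of $\psi$ has $\sup_{R^+}|p|\ge7G/8$. By (F3), $|p|\ge5G/8$ on a subset of $R^+$ of volume $\gtrsim r^d$. This subset lies in
$$Z=\{x\in[-1,2]^d:\ 0\le\Delta(x)\le a,\ |\psi(x)|\ge G/2\}.$$
The sets $R^+$ have bounded overlap, so it remains to prove that $\mathrm{vol}(Z)\lesssim r/\lambda$.

**Step 3: Volume of the sublevel set.** Starting from the unit cubes in $[-1,2]^d$, repeatedly split every rough cube into its $2^d$ children. The process ends, since (11) and $q>d$ rule out sufficiently small rough cubes. By (11), the resulting partition satisfies
$$\sum_S\mathrm{side}(S)^{d-1}\lesssim1+\sum_{t\le1\text{ dyadic}}t^{-1}\min\{1,(t/\lambda)^q\}\lesssim1/\lambda.$$

On a cube $S$ of the partition, let $p_S\in\mathcal P$ be within $G/8$ of $\psi$. Then
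$$Z\cap S\subseteq\{x\in S:|p_S(x)|\ge3G/8\}\subseteq\{x:|\psi(x)|\ge G/4\}.$$
Every line parallel to the $i$-th axis meets the middle set in a bounded number of intervals. On each of them, $|\partial_i^b\Delta|\ge G/4$. By (F4), the line therefore meets $Z\cap S$ in a set of length $O((a/G)^{1/b})=O(r)$. Integrating over these lines and summing over $S$ gives $\mathrm{vol}(Z)\lesssim r/\lambda$. ∎

## Appendix C. Further Settings

**Rough kernels.** For $0<\nu\le1$ and either function class,
$$T^*(\epsilon,C)=\Theta^*\big(\sigma^2\epsilon^{-2-d/\nu}+C\epsilon^{-(d+1)/\nu}\big).$$
Both lower bounds come from the plain landscape in Section 4.3, which did not use $\nu>1$.

For the upper bound, let $\rho=\|x'-x\|$. The reproducing property gives $|f(x')-f(x)|\le B\sqrt{2-2k(x,x')}$. This is $O(\rho^\nu)$ for $\nu<1$, and $O\big(\rho\sqrt{\log(e+1/\rho)}\big)$ for $\nu=1$. In either case,
$$|f(x')-f(x)|\le\eta\epsilon+O^*(\epsilon/w)\,\rho.$$
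Step 2 of the algorithm can therefore use the mean of $O^*(\sigma^2\Lambda/\epsilon^2+C/w)$ observations.

By (10), the minimax cumulative regret is $\Theta^*(\mathsf R(d+1-\nu))$, plus the standard term when $\sigma>0$.

**Location-dependent noise.** Suppose instead that the noise is bounded and has mean zero, with an unknown law that may depend on the evaluated point. Take $f_0=-c\chi(x)\Pi(x_1)$, with $m\asymp M$ regions in the half $x_1\le\frac12$. Under $f_i$, let an evaluation at any $x\in\bigcup_j\mathcal R_j$ take values in $\{2\epsilon,-c\}$ with mean $f_i(x)$, and let all other evaluations be noiseless.

For $x\in\mathcal R_i$, the adversary moves the query to a point of value $-c$ with probability $f_i(x)/(f_i(x)+c)$. The observation then lies in $\{2\epsilon,-c\}$ and has mean zero, exactly as in the other regions. Lemma 1 applies with $c_0=\gamma=0$ and $c_1\lesssim\epsilon$, giving $T^*\gtrsim C\epsilon^{-1-d/\nu}$. The argument of Section 4.6 then yields regret $\Omega(\mathsf R(d))$.
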